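\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\def\mR{{\mathbb R}}
\def\mE{{\mathbb E}}
\def\mP{{\mathbb P}}
\def\mQ{{\mathbb Q}}
\def\cB{{\mathcal B}}
\def\cF{{\mathcal F}}
\def\cG{{\mathcal G}}
\def\cH{{\mathcal H}}
\def\cM{{\mathcal M}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Binary perceptron computational gap -- a quadratic law\\ beyond the algorithmic threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\centerline{\bf Abstract}\vspace{0.1in}

Algorithms that access a Gaussian binary perceptron with $n$ weights through $o(n)$ matrix--vector products stop at a constraint density $\alpha_a$. For the zero margin asymmetric perceptron, $\alpha_a\approx0.7624$ is conjectured to be the limit of all polynomial time algorithms, while the capacity is $\alpha_c\approx0.8331$. We study the cost of going past $\alpha_a$ on a typical instance.

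For the asymmetric perceptron with any margin, the symmetric perceptron with any positive margin, and every sufficiently small fixed $\delta>0$, we prove the following at density $\alpha_a+\delta$: \textbf{\emph{(i)}} restarts of an algorithm that uses a bounded number of products find an exact solution with high probability in time $\exp(O(\delta^2\log(1/\delta))n)$; and \textbf{\emph{(ii)}} any list of candidates, each built from $o(n)$ products, must have size $\exp(\Omega(\delta^2/\log(1/\delta))n)$ to contain a solution with high probability. In this model the cost exponent is therefore $\delta^{2+o(1)}$. The smallest normalized Euclidean constraint violation reachable in a single run is also $\delta^{2+o(1)}$. It follows, without numerical evaluations, that matrix--vector algorithms and Lipschitz algorithms have a statistical-computational gap at every margin.

\vspace{0.15in}\noindent{\bf Index Terms: Binary perceptrons; Algorithmic threshold; Computational gap; Exponential time algorithms.}

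\section{Introduction}

Perceptrons with binary weights are among the simplest learning models in which storing data appears to be easier than finding the weights that store them. One is given $m$ Gaussian patterns in dimension $n$ and looks for a sign vector whose normalized inner product with every pattern lies in a prescribed interval. The interval is $[\kappa,\infty)$ for the \emph{asymmetric} binary perceptron (ABP) and $[-\kappa,\kappa]$ for the \emph{symmetric} one (SBP). Two critical values of the density $\alpha=\lim m/n$ organize the subject.

\subsection{Analytical limits}

The capacity $\alpha_c$ is the supremum of the densities at which solutions exist with high probability. For the zero margin ABP, Krauth and M\'ezard \cite{KM} predicted $\alpha_c\approx0.8331$. Matching bounds were proved under numerical conditions in \cite{DS,Huang}, and a computer assisted verification of the conditions is reported in \cite{Shmalo}. The SBP capacity was determined in \cite{APZ,PX,ALS}.

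\subsection{Algorithmic limits}

Known efficient algorithms stop earlier. Stojnic \cite{Stojnic} proposed to locate their limit by dropping the ordering of the ${\bf c}$ sequence in fully lifted random duality theory (fl RDT). At zero margin, lifting levels three to five then give $0.7843$, $0.7777$, and $0.7764$. That paper asks whether a gap is really present. It also points out that the full capacity can always be used, though possibly at a large computational cost.

A threshold does not say how large this cost is. The running time exponent could jump at the threshold. It could also grow linearly, as one would expect if each additional constraint had to be satisfied by chance. We show that it grows much more slowly.

\subsection{Relevant prior work}

Overlap gap arguments give barriers below capacity for the SBP with small $\kappa$ \cite{GKPX} and for the ABP with very negative $\kappa$ \cite{LSZ}. Huang, Sellke, and Sun \cite{HSS} characterized the margin distributions attainable by dimension-free Lipschitz algorithms through a stochastic control problem. Their algorithms belong to the incremental message passing family of \cite{Montanari,AMS}.

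The closest works are two papers of Zhang and Sun on the zero margin ABP. In \cite{ZS1} they express the Lipschitz threshold through remaining variance inequalities, locate it at $\alpha_{\rm reg}\approx0.7624$, separate it from the Krauth--M\'ezard value, and conjecture that it is the polynomial time threshold. In \cite{ZS2} they show that it is also the threshold for $o(n)$ matrix--vector products. Above it the success probability is at most $e^{-cn}$, for an unspecified $c>0$ that depends on the density.

Tradeoffs between running time and signal strength are known inside the hard phase of planted problems such as sparse PCA \cite{DKWB}. We are not aware of a corresponding law near the threshold of a binary perceptron, or of a proof that its hard phase is nonempty at every margin.

\subsection{Our contributions}

Let $\alpha_a$ be the threshold for algorithms with $o(n)$ matrix--vector products. For every ABP and SBP, and density $\alpha_a+\delta$ with $\delta>0$ small and fixed, we obtain three results.

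\textbf{\emph{(i)}} An exact solution of a typical instance can be found in time $\exp(C\delta^2\log(1/\delta)n)$ by restarting a polynomial time algorithm (Theorem \ref{thm:alg}). In particular, $\alpha_a<\alpha_c$.

\textbf{\emph{(ii)}} An algorithm with at most $\delta^3n$ products succeeds with probability at most $\exp(-c\delta^2n/\log(1/\delta))$, even with unlimited computation between products (Theorem \ref{thm:hard}). The power $2$ is thus optimal among restarts of such algorithms. Lipschitz algorithms also fail at these densities.

\textbf{\emph{(iii)}} The smallest normalized constraint violation reachable with $o(n)$ products is $\delta^{2+o(1)}$ (Theorem \ref{thm:sum}). This is the algorithmic counterpart of the ground state energy studied in \cite{Stojnic}.

The algorithm rests on the following mechanism. Relaxing the margin by $y\asymp\delta$ brings the instance below the threshold. One might expect a solution of the relaxed instance to violate of order $yn$ original constraints. Because the weights are binary, an algorithmic solution violates only $O(y^2\log(1/y)n)$ of them. This is a quantitative relative of the principle that algorithms avoid isolated solutions \cite{Bald,GHLS}. We hide from the algorithm a part of the data that perturbs each constraint by about $y$, and restart until this part corrects nearly all violations. A small reserve of weights corrects the rest.

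\section{Mathematical preliminaries}

Throughout, $I=[\kappa,\infty)$ with $\kappa\in\mR$, or $I=[-\kappa,\kappa]$ with $\kappa>0$. The interval $I_y$ is obtained by moving each finite endpoint of $I$ outward by $y$, or inward if $y<0$. The matrix $G\in\mR^{m\times n}$ has independent standard normal entries, and $m/n\to\alpha$. For $x\in\{\pm1\}^n$ set
\[
\xi(x)=\dist\big(Gx/\sqrt n,\ I^m\big),
\]
where the distance is Euclidean. A \emph{solution} is a sign vector with $\xi(x)=0$. For the ABP, $\min_x\xi(x)$ is the positive part of the objective $\xi_{ABP}$ of \cite{Stojnic}.

Positive constants $c,C$ depend only on $I$ and may change between lines. The norm $\|\cdot\|$ is the Euclidean norm of a vector, the operator norm of a matrix, or the $L^2$ norm of a scalar random variable. The letter $Z$ denotes a standard normal, with distribution function $\Phi$. We write w.h.p.\ for probability tending to one as $n\to\infty$ with all other parameters fixed.

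\subsection{Algorithms and their cost}

A \emph{product} is an evaluation of $Gv$ or $G^Tu$. An algorithm with $T$ products sees $G$ only through $T$ adaptively chosen products and outputs a sign vector. It may use independent random coins and arbitrary measurable computations. When we bound running time, we count real arithmetic operations and allow Gaussian coins. Our algorithms contain finite tables that depend on $I$ and $\alpha$ but not on $n$.

\subsection{Random feasibility -- Brownian correction connection}

We define $\alpha_a$ by a scalar problem. It is a version, for general $I$, of the remaining variance test of \cite{ZS1}. Its algorithmic meaning is proved in Theorem \ref{thm:sum}.

One weight is described by a \emph{signing scheme} of length $L\ge0$. This consists of a filtration $(\cF_u)_{0\le u\le L}$, a Brownian motion $W$ in that filtration, and an $\cF_L$-measurable $X\in\{\pm1\}$ with $\mE[XW_u]=u$ for all $u\le L$. Its \emph{profile} is
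\[
\Gamma(\ell)=\mE\Var(X\mid\cF_{L-\ell}),\qquad 0\le\ell\le L.
\]
The profile is nondecreasing and $\Gamma(0)=0$. Cauchy--Schwarz gives $L\le1$. Dropping an initial time interval gives a shorter scheme with the same profile.

Schemes arise from time changes. Let $W'$ be a Brownian motion in a filtration $(\cG_t)_{a\le t\le b}$ and let $X$ be a $\cG_b$-measurable sign. The functional $f\mapsto\mE[X\int f\,dW']$ is bounded on $L^2[a,b]$, so $\varphi(t)=\frac{d}{dt}\mE[XW'_t]$ exists in $L^2[a,b]$. Run $\int_a^t\varphi\,dW'$ in the clock $\int_a^t\varphi^2$, and let $\cF_u=\cG_t$ for the last $t$ at which the clock equals $u$. This is a scheme with
\begin{equation}\label{eq:tc}
L=\int_a^b\varphi^2,\qquad \Gamma\Big(\int_t^b\varphi^2\Big)\le\mE\Var(X\mid\cG_t).
\end{equation}

One constraint is described by a Brownian motion $B$ in a filtration $(\cB_t)_{0\le t\le1}$ and a \emph{correction} $D\in L^2(\cB_1)$. Unless stated otherwise, this filtration is the natural one of $B$. Set
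\[
|D|_\eta=\big\|D-\mE[D\mid\cB_{1-\eta}]\big\|,\qquad 0\le\eta\le1.
\]
This is the size of the part of $D$ that is unknown when time $\eta$ remains. For a function $\rho$, we call $D$ \emph{$\rho$-admissible} if some scheme of length at least $\|D\|^2$ satisfies $\Gamma(|D|_\eta^2)\le\rho(\eta)$ for all $\eta\in[0,1]$. We say \emph{admissible} when $\rho(\eta)=\eta$. Define
\begin{equation}\label{eq:alphaa}
\alpha_a(I)=\sup\big\{\alpha>0:\ B_1+D/\sqrt\alpha\in I\ \text{ a.s.\ for some admissible }D\big\},
\end{equation}
and write $\alpha_a=\alpha_a(I)$. Multiplying $D$ by a number in $[0,1]$ preserves admissibility, so the set in (\ref{eq:alphaa}) contains $(0,\alpha_a)$.

\subsection{Technical preliminaries}

\begin{lemma}\label{lem:basic}
(a) If $\|D\|^2\le2/\pi$, then $D$ is $\rho$-admissible with $\rho(\eta)=\sqrt\pi\,|D|_\eta$.

(b) If $D$ is $\rho$-admissible, $D'$ is $\rho'$-admissible, and $\lambda\in[0,1]$, then $\lambda D+(1-\lambda)D'$ is $(\lambda\rho+(1-\lambda)\rho')$-admissible.

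(c) If $D$ is admissible, then $|D|_\eta^2\le C\eta^2\log(e/\eta)$ for $0<\eta\le1$.
\end{lemma}

\begin{proof}
(a) Take $L=2/\pi$ and $X={\rm sign}(W_L)$. Then $\mE[XW_u]=u\sqrt{2/(\pi L)}=u$, and $\Gamma(\ell)=\frac2\pi\arccos(1-\ell/L)\le\sqrt{2\ell/L}=\sqrt{\pi\ell}$.

(b) Write $D=\mE D+\int_0^1\gamma_t\,dB_t$. Put $f_D=|\mE D|$ on $[-1,0)$ and $f_D(t)=\|\gamma_t\|$ on $[0,1]$. Then $\|D\|^2=\int_{-1}^1f_D^2$ and $|D|_\eta^2=\int_{1-\eta}^1f_D^2$. Take a scheme for $D$ of length exactly $\|D\|^2$ and run it in the clock $q(t)=\int_{-1}^tf_D^2$. Set $dW'_t=dW_{q(t)}/f_D(t)$, using independent Brownian increments where $f_D=0$. In the notation of (\ref{eq:tc}), this gives $\varphi=f_D$ and $\mE\Var(X\mid\cG_{1-\eta})\le\rho(\eta)$.

Do the same for $D'$, and choose between the two constructions by a coin of bias $\lambda$ revealed at time $-1$. The expected conditional variances average, and the mixture has
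\[
\varphi=\lambda f_D+(1-\lambda)f_{D'}\ge f_{\lambda D+(1-\lambda)D'}.
\]
Now apply (\ref{eq:tc}) and the monotonicity of $\Gamma$.

(c) Let $\ell=|D|_\eta^2>0$, $M=\mE[X\mid\cF_{L-\ell}]$, and $Z=(W_L-W_{L-\ell})/\sqrt\ell$. We have $|X-M|\le2$ and $\mE|X-M|=\mE(1-M^2)=\Gamma(\ell)\le\eta$. With $b=\sqrt{2\log(1/\eta)}$,
\[
\sqrt\ell=\mE[(X-M)Z]\le b\eta+2\mE(|Z|-b)_+\le(b+2)\eta.\qedhere
\]
\end{proof}

The next lemma makes a Gaussian variable bounded at a cost that decays quickly near the final time.

\begin{lemma}\label{lem:clip}
Let $F=\int_0^1f\,dB$ with $f$ deterministic, and let $w>0$ satisfy $\|F\|^2\le w$. For each $K>0$ there is $\bar F\in L^2(\cB_1)$ with
\[
\mE\bar F=0,\qquad |\bar F|\le7K\sqrt w\ \text{ a.s.},\qquad |\bar F-F|_\eta\le\chi(K)\,|F|_\eta^2/\sqrt w\ \text{ for all }\eta.
\]
Here $\chi(K)<\infty$ depends only on $K$, and $\chi(K)^2=8e^{-K^2}$ for $K\ge2$.
\end{lemma}

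\begin{proof}
For $j\ge0$, let window $j$ consist of the times $t$ with $2^{-j-1}w<\int_t^1f^2\le2^{-j}w$. Stop the integral over this window when its absolute value reaches $K2^{-j/4}\sqrt w$, and let $\bar F$ be the sum of the stopped integrals. Since $\sum_j2^{-j/4}<7$, the first two claims hold.

The integral over window $j$ has variance at most $2^{-j-1}w$, so it is stopped with probability at most $2\exp(-K^22^{j/2})$. The discarded part thus has variance at most $2^{-j}w\exp(-K^22^{j/2})$. If $1-\eta$ lies in window $j$, summing over this and later windows gives
\[
|\bar F-F|_\eta^2\le2^{1-j}w\,e^{-K^22^{j/2}}\le2^{j+3}e^{-K^22^{j/2}}\,|F|_\eta^4/w.
\]
If $1-\eta$ lies in no window, then $|\bar F-F|_\eta=0$. Take $\chi(K)^2=\sup_{j\ge0}2^{j+3}\exp(-K^22^{j/2})$.
\end{proof}

\begin{lemma}\label{lem:lip}
We have $0<\alpha_a<\infty$. For all small $y>0$, $\ cy\le\alpha_a(I_y)-\alpha_a\le Cy$.
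\end{lemma}

\begin{proof}
Consider all $y$ for which $I_y$ has nonempty interior. If $D$ is admissible and $B_1+D/\sqrt\alpha\in I_y$, then
\begin{equation}\label{eq:size}
\alpha\,\mE\dist(B_1,I_y)^2\le\|D\|^2\le1,
\end{equation}
so $\alpha_a(I_y)<\infty$. If $[b-7K,b+7K]\subset I_y$, apply Lemma \ref{lem:clip} to $F=B_1$ with $w=1$ and put $D=\sqrt\alpha(b+\bar F-B_1)$. By Lemma \ref{lem:basic}(a), $D$ is admissible when $\alpha(b^2+\chi(K)^2)\le1/\pi$. Hence $\alpha_a(I_y)>0$. Taking $b=0$ and $K$ large shows that $\alpha_a(I_y)\to\infty$ as $y\to\infty$.

Suppose $B_1+\lambda_iD_i\in I_{y_i}$ for $i=1,2$, with $\lambda_i>0$ and $D_i$ admissible. A convex combination of these relations reads $B_1+\lambda D\in I_y$, where $(\lambda,y)$ is the same combination of the $(\lambda_i,y_i)$ and $D$ is some convex combination of the $D_i$. By Lemma \ref{lem:basic}(b), $y\mapsto\alpha_a(I_y)^{-1/2}$ is therefore convex. It is positive, finite in a neighborhood of $0$, and tends to $0$ at infinity. Its right derivative at $0$ is thus finite and strictly negative, which gives the claim.
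\end{proof}

Finally, we recall Gaussian conditioning \cite{Bolt}, in a form close to \cite[Section 3.1]{ZS2}. In round $k$ an algorithm chooses unit vectors $v_k\in\mR^n$ and $u_k\in\mR^m$, orthogonal to its earlier choices, and receives $Gv_k$ and $G^Tu_k$. Let $P_k$ and $\Pi_k$ project onto the spans of $v_1,\dots,v_k$ and of $u_1,\dots,u_k$. With fresh standard Gaussian vectors $g'_k,h'_k$, define the \emph{innovations}
\[
g_k=\Pi_{k-1}^\perp Gv_k+\Pi_{k-1}g_k',\qquad h_k=P_k^\perp G^Tu_k+P_kh_k'.
\]

\begin{lemma}\label{lem:innov}
The pair $(g_k,h_k)$ is standard Gaussian and independent of everything before round $k$. The answers are determined by the queries and the innovations, and
\begin{equation}\label{eq:innov}
Gv_k=g_k+\sum_{j<k}\big(\ip{h_j}{v_k}-\ip{g_k}{u_j}\big)u_j.
\end{equation}
\end{lemma}

\begin{proof}
By induction, given the past, $\Pi_{k-1}^\perp GP_{k-1}^\perp$ is a standard Gaussian map between the two orthogonal complements. Its parts $\Pi_{k-1}^\perp Gv_k$, $u_k^TGP_k^\perp$, and $\Pi_k^\perp GP_k^\perp$ are independent. This proves the first claim and continues the induction. Moreover, $\ip{u_j}{Gv_k}$ equals $\ip{h_j}{v_k}$ for $j<k$ and $\ip{u_j}{g_k}$ for $j\ge k$. These identities supply the remaining components of the answers.
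\end{proof}

\section{Crossing the threshold -- an algorithm}

\begin{theorem}\label{thm:alg}
There are $C,\delta_0>0$, depending only on $I$, such that the following holds for $0<\delta<\delta_0$ and $m/n\to\alpha_a+\delta$. There are randomized polynomial time algorithms $\mathcal A$ and $\mathcal A'$, each using a number of products independent of $n$, with these properties.

(i) W.h.p.\ over $G$,
\[
\mP\big(\mathcal A(G)\text{ is a solution}\mid G\big)\ge\exp\big(-C\delta^2\log(1/\delta)\,n\big).
\]
Hence restarts of $\mathcal A$ find a solution w.h.p.\ in time $\exp(2C\delta^2\log(1/\delta)n)$.

(ii) W.h.p., $\xi(\mathcal A'(G))\le C\delta^2\sqrt{n\log(1/\delta)}$.
\end{theorem}

We develop the ingredients first and combine them in Section \ref{sec:assemble}.

\subsection{Few constraints are nearly tight}

Put $\Lambda(y)=y^2(1+\log_+(1/y))$. For $\lambda\ge1$ we have $\Lambda(\lambda y)\le\lambda^2\Lambda(y)$.

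\begin{lemma}\label{lem:gap}
Let $D$ be admissible and $\alpha\ge\alpha_a$. If $N=B_1+D/\sqrt\alpha$ lies a.s.\ in a closed interval $J$, then
\[
\mP\big(\dist(N,J^c)\le y\big)\le C\Lambda(y)\qquad\text{for all }y>0.
\]
\end{lemma}

\begin{proof}
We treat a finite left endpoint $b$; a right endpoint is symmetric. Let $p(y)=\mP(N-b\le y)$. For $y\le1$ write
\[
N=N'+yZ+R,\qquad N'=\mE[N\mid\cB_{1-y^2}]\ge b,\qquad yZ=B_1-B_{1-y^2}.
\]
Here $Z$ is independent of $N'$, and $\|R\|=|D|_{y^2}/\sqrt\alpha$. Lemma \ref{lem:basic}(c) and Chebyshev's inequality give $\mP(|R|\ge y)\le C\Lambda(y)$.

Fix a positive integer $K$. If $N'-b\le Ky$ and $Z\le-K-1$, then $N\ge b$ forces $R\ge y$. Hence $\mP(N'-b\le Ky)\le C\Lambda(y)/\Phi(-K-1)$. For any $z>0$, the conditional Markov inequality for $N-b\ge0$ gives $\mP(N'-b\le z)\le2p(2z)$. Finally, if $N-b\le y$, $|R|<y$, and $ky<N'-b\le(k+1)y$, then $Z\le2-k$. Together,
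\[
p(y)\le C_K\Lambda(y)+2\sum_{k\ge K}\Phi(2-k)\,p\big((2k+2)y\big),
\]
where we may take $C_K\ge1$. The inequality then holds trivially for $y>1$ as well. Choose $K$ so that $2\sum_{k\ge K}\Phi(2-k)(2k+2)^2\le1/2$. For $y_0>0$, the finite number $A=\sup_{y\ge y_0}p(y)/\Lambda(y)$ satisfies $A\le C_K+A/2$. Thus $A\le2C_K$ for every $y_0$.
\end{proof}

\subsection{Practical implementation of a correction}

Corrections are implemented by alternating products, as in \cite{ZS1}. We need a version that allows random offsets, and we give a short proof.

\begin{lemma}\label{lem:greedy}
Let $\cH_1\subset\dots\subset\cH_T$ be $\sigma$-fields and $Y\in L^2$. Suppose real numbers $b_k$ satisfy $\sum_kb_k^2=\|Y\|^2$ and $\|Y-\mE[Y\mid\cH_k]\|^2\le\sum_{j>k}b_j^2$ for all $k$. After adjoining an independent uniform sign $\epsilon_k$ at each step $k$, there are orthonormal $\cH_k$-measurable variables $Y_k$ with $Y=\sum_kb_kY_k$.
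\end{lemma}

\begin{proof}
Suppose that $R=Y-\sum_{j<k}b_jY_j$ is orthogonal to $Y_1,\dots,Y_{k-1}$ and that $\|R\|^2=\sum_{j\ge k}b_j^2$. Then $\bar R=\mE[R\mid\cH_k]$ is orthogonal to the same variables. Since $R-\bar R=Y-\mE[Y\mid\cH_k]$, we have $\|\bar R\|\ge|b_k|$. Set
\[
Y_k=b_k\bar R/\|\bar R\|^2+\big(1-b_k^2/\|\bar R\|^2\big)^{1/2}\epsilon_k,
\]
or $Y_k=\epsilon_k$ if $\bar R=0$. Then $\|Y_k\|=1$ and $\mE[Y_kR]=b_k$, so the induction continues. The final residual has norm zero.
\end{proof}

\begin{lemma}\label{lem:impl}
Let $O$ be a Gaussian variable, possibly zero, independent of $B$. Let $D$ be admissible in the filtration $\cB_t=\sigma(O,B_u:u\le t)$. Suppose $m/n\to\alpha$ and we are given a vector $\mathbf O$ of $m$ independent copies of $O$, independent of $G$. For each $\varepsilon>0$ there is a polynomial time algorithm with a bounded number of products whose output satisfies
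\[
\|Gx/\sqrt n-\mathbf N\|\le\varepsilon\sqrt n\quad\text{w.h.p.},
\]
where the pairs $(\mathbf O_i,\mathbf N_i)$ are independent copies of $(O,B_1+D/\sqrt\alpha)$.
\end{lemma}

\begin{proof}
The function $R(t)=|D|_{1-t}^2$ is continuous and decreases to $0$. For small $\varepsilon'>0$, let $t_*$ be the first time with $R(t_*)\le\varepsilon'$ and put $\tilde D=\mE[D\mid\cB_{t_*}]$. Then $\|D-\tilde D\|^2\le\varepsilon'$ and $|\tilde D|_{1-t}^2=(R(t)-\varepsilon')_+$.

Let $t_k=(k-1)/(T-1)$ for $1\le k\le T$, with $t_0=0$ and $t_{T+1}=1$. Set
\[
\ell_1=\|\tilde D\|^2,\quad \ell_k=\min(\ell_1,R(t_k))\ \ (k\ge2),\quad a_k=\sqrt{t_k-t_{k-1}},\quad e_k=\sqrt{\ell_k-\ell_{k+1}}.
\]
For $T$ large, uniform continuity of $R$ and admissibility of $D$ give, for $1\le k\le T$,
\[
|\tilde D|^2_{1-t_{k-1}}\le\ell_{k+1}=\sum_{j>k}e_j^2,\qquad \Gamma(\ell_k)\le1-t_k=\sum_{j>k}a_j^2.
\]
(For $k=1$ the second bound is just $\Gamma\le1$.) Lemma \ref{lem:greedy} yields orthonormal expansions $\tilde D=\sum e_kU_k$ and $X=\sum a_kV_k$. Apart from the auxiliary signs, $U_k$ is $\cB_{t_{k-1}}$-measurable and $V_k$ is $\cF_{L-\ell_k}$-measurable.

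Let $H_k$ be the normalized increment of $W$ over $[L-\ell_k,L-\ell_{k+1}]$, or an independent standard normal if $e_k=0$. It is independent of $V_1,H_1,\dots,H_{k-1},V_k$, so
\begin{equation}\label{eq:corr}
\sum_{k>j}a_k\mE[H_jV_k]=\mE[H_jX]=e_j.
\end{equation}
By sampling successive conditional laws, we may represent $V_k$ as a function of $H_1,\dots,H_{k-1}$ and independent coins. Likewise, $U_k$ is a function of $O$, the first $k-1$ normalized increments of $B$, and independent coins, which include the Brownian bridges between grid points.

In round $k$ the algorithm evaluates these functions coordinatewise, with independent coins for each coordinate. It uses $h_j$ for $H_j$ and $g_j$ for the $j$th increment of $B$. This gives vectors $\mathbf V_k$ and $\mathbf U_k$, which it orthonormalizes against earlier queries to get $v_k$ and $u_k$. It outputs the sign vector $x=\sum a_k\mathbf V_k$.

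By Lemma \ref{lem:innov}, the coordinates are exactly independent copies of the scalar variables. The law of large numbers gives $\|v_k-\mathbf V_k/\sqrt n\|\to0$, $\|u_k-\mathbf U_k/\sqrt m\|\to0$, and $\ip{h_j}{v_k}/\sqrt n\to\mE[H_jV_k]$ in probability. For $j<k$, $\ip{g_k}{u_j}$ is standard normal. Since $\|G\|=O(\sqrt n)$ w.h.p., (\ref{eq:innov}) and (\ref{eq:corr}) show that
\[
\frac1{\sqrt n}\Big\|Gx/\sqrt n-\sum_ka_kg_k-\alpha^{-1/2}\sum_je_j\mathbf U_j\Big\|\to0
\]
in probability. The subtracted vector consists of copies of $B_1+\tilde D/\sqrt\alpha$. Taking $\varepsilon'$ small proves the estimate.

For an efficient implementation, approximate the finitely many functions in $L^2$ by step functions of finitely many Gaussian arguments, keeping the one for $X$ sign valued. The law of the innovations does not depend on the queries, and $T$ is fixed. Every error above therefore changes by an arbitrarily small amount.
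\end{proof}

\subsection{Hidden noise and final repair}

The next lemma turns an exponentially rare event into an approximate statement about a typical matrix. The target sets may depend on the sign vectors in any way.

\begin{lemma}\label{lem:luck}
Let $s,S>0$, $k/n\to S$, and $K=\lceil e^{2sn}\rceil$. Let $\omega_1,\dots,\omega_K$ be independent and uniform in $\{\pm1\}^k$. Let $A_1,\dots,A_K\subset\mR^m$ be random closed sets, at least half of which w.h.p.\ have standard Gaussian measure $\gamma(A_i)\ge e^{-sn}$. If $G'\in\mR^{m\times k}$ is standard Gaussian and independent of all of these, then w.h.p.
\[
\min_i\dist\big(G'\omega_i/\sqrt k,\ A_i\big)\le3s\sqrt{n/S}.
\]
\end{lemma}

\begin{proof}
Let $r_{ij}=|\ip{\omega_i}{\omega_j}|/k$. For $i\ne j$ we have $\mE e^{2snr_{ij}}\le2e^{2s^2n^2/k}$. The diagonal terms sum to at most $K^2$. By Markov's inequality, w.h.p.
\[
\sum_{i,j}e^{2snr_{ij}}\le nK^2e^{2s^2n^2/k}.
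\]
Condition on signs and sets for which this holds and at least $K/2$ indices are good, meaning $\gamma(A_i)\ge e^{-sn}$. Let $E_i$ be the event $G'\omega_i/\sqrt k\in A_i$. For good $i,j$, Gaussian hypercontractivity \cite{Nelson} gives
\[
\mP(E_i\cap E_j)\le\big(\gamma(A_i)\gamma(A_j)\big)^{1/(1+r_{ij})}\le\gamma(A_i)\gamma(A_j)\,e^{2snr_{ij}}.
\]
The second moment inequality for $\sum_{i\text{ good}}{\bf 1}_{E_i}/\gamma(A_i)$ gives $p:=\mP(\bigcup_iE_i)\ge e^{-2s^2n^2/k}/(4n)$. By Gaussian concentration, $G'$ is w.h.p.\ within Frobenius distance $\sqrt{2\log(1/p)}+\log n\le3s\sqrt{n/S}$ of a matrix in $\bigcup_iE_i$. Multiplying by the corresponding unit vector $\omega_i/\sqrt k$ finishes the proof.
\end{proof}

A small Euclidean error can be removed by a linear program followed by rounding, as in \cite{LSZ,ZS1}. We only need the existence of the repair.

\begin{lemma}\label{lem:repair}
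Let $m/n\to\alpha\in[\alpha_a,\alpha_a+1]$, let $y>0$ be small, and let $k=\lfloor y^{2.1}n\rfloor$. W.h.p., a standard Gaussian $G'\in\mR^{m\times k}$ has the following property. For every $d\in\mR^m$ with $\|d\|\le y^{2.2}\sqrt n$ there is $\omega\in\{\pm1\}^k$ with $\|G'\omega/\sqrt n-d\|_\infty\le y$.
\end{lemma}

\begin{proof}
We first find $\omega\in[-1,1]^k$ with error at most $y/2$. By separation, it suffices that every unit vector $u$ satisfy
\begin{equation}\label{eq:sep}
\|G'^Tu\|_1/\sqrt n+(y/2)\|u\|_1\ge y^{2.2}\sqrt n.
\end{equation}
This is clear outside the set $\mathcal U$ of unit vectors with $\|u\|_1\le2y^{1.2}\sqrt n$. For a standard Gaussian $g\in\mR^m$, use $\ip gu\le b\|u\|_1+\|(|g|-b)_+\|$ with $b=3\sqrt{\log(1/y)}$. It gives
\[
\mE\max_{u\in\mathcal U}\ip gu\le Cy^{1.2}\sqrt{n\log(1/y)}\le\sqrt k/10.
\]
Gordon's inequality \cite{Gordon} then yields
\[
\mE\min_{u\in\mathcal U}\max_{\omega\in\{\pm1\}^k}\ip u{G'\omega}\ge k\sqrt{2/\pi}-\sqrt k\,\mE\max_{u\in\mathcal U}\ip gu\ge0.6k.
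\]
The min-max is $\sqrt k$-Lipschitz in $G'$, so it exceeds $k/2$ w.h.p. This proves (\ref{eq:sep}).

For rounding we use the partial coloring lemma \cite{LM}, with its tolerance sent to zero by compactness. It states the following. If $w_1,\dots,w_m\in\mR^\ell$, $z\in[-1,1]^\ell$, and numbers $c_i\ge0$ satisfy $\sum_ie^{-c_i^2/16}\le\ell/16$, then some $z'\in[-1,1]^\ell$ has at least half its coordinates in $\{\pm1\}$ and satisfies $|\ip{w_i}{z'-z}|\le c_i\|w_i\|$ for all $i$.

By a chi-square tail bound and a union bound, w.h.p.\ every $\ell\times\ell$ submatrix of $G'$, for every $\ell\le k$, has squared Frobenius norm at most $C_1\ell^2\log(en/\ell)$. On any $\ell$ columns, at most $\ell/32$ rows therefore have squared norm above $32C_1\ell\log(en/\ell)$. Apply the lemma to the $\ell$ fractional coordinates of $\omega$, with $c_i=0$ on these rows and $c_i=4\sqrt{\log(32m/\ell)}$ on the others. Each row sum moves by at most $C\sqrt\ell\log(en/\ell)$, and $\ell$ is at least halved. Repeating until no fractional coordinate remains moves each row sum by at most $C\sqrt k\log(en/k)\le y\sqrt n/2$.
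\end{proof}

\subsection{Assembling the algorithm}\label{sec:assemble}

\begin{proof}[Proof of Theorem \ref{thm:alg}]
Let $\alpha=\alpha_a+\delta$ and $\alpha_1=\alpha+\delta$. By Lemma \ref{lem:lip}, $\alpha_1<\alpha_a(I_y)$ for $y=C_0\delta$ with a suitable constant $C_0$. Fix an admissible $D$ with
\[
N=B_1+D/\sqrt{\alpha_1}\in I_y,\qquad\text{and put}\qquad \Delta=\dist(N,I_y^c).
\]
By Lemma \ref{lem:gap}, $\mE\dist(N,I)^2\le y^2\,\mP(\Delta\le y)\le Cy^4\log(1/y)$. Applying Lemma \ref{lem:impl} to $\sqrt{\alpha/\alpha_1}\,D$ with $O=0$ and $\varepsilon=y^2$ proves (ii).

\emph{Splitting the data.} For (i), put $S=y^{3/2}$ and $\beta=1-S-y^{2.1}$. Split $G=[G_0,G_1,G_2]$ into blocks of $\beta n$, $k=Sn$, and $y^{2.1}n$ columns. We suppress integer roundings, which only add errors of norm $o(\sqrt n)$. Draw an independent copy $\tilde G$ of $G_1$, let $\lambda=y/\sqrt S<1$, and set
\[
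G^{\rm vis}=\sqrt{1-\lambda^2}\,G_1+\lambda\tilde G,\qquad G^{\rm hid}=\lambda G_1-\sqrt{1-\lambda^2}\,\tilde G.
\]
These are independent standard Gaussian matrices. For $\omega\in\{\pm1\}^k$,
\begin{equation}\label{eq:split}
G_1\omega/\sqrt n=\mathbf O+y\,G^{\rm hid}\omega/\sqrt k,\qquad \mathbf O=\sqrt{1-\lambda^2}\,G^{\rm vis}\omega/\sqrt n.
\end{equation}
The entries of $\mathbf O$ are independent copies of a centered normal $O$ of variance $S-y^2$.

The first block will cancel this offset. Take $O$ independent of $B$ and known at time $0$, and put
\[
D'=\sqrt{\alpha/\beta}\,\big(D/\sqrt{\alpha_1}-O/\sqrt\beta\big).
\]
Since $1-\beta=O(\delta^{3/2})$, we have $\alpha/(\beta\alpha_1)\le1-c\delta$. Thus $|D'|_\eta\le|D|_\eta$. By (\ref{eq:size}), $\|D\|^2\ge c$, so for small $\delta$
\[
\|D'\|^2\le(1-c\delta)\|D\|^2+CS\le\|D\|^2.
\]
Hence $D'$ is admissible.

\emph{One trial.} Algorithm $\mathcal A$ draws $\tilde G$ and a uniform $\omega$, and computes $\mathbf O$ with one product. It applies Lemma \ref{lem:impl} to $G_0$, $\mathbf O$, and $D'$, at density $\alpha/\beta$ and with $\varepsilon=y^2$, and obtains signs $x_0$. It outputs $(x_0,\omega,\omega')$, where $\omega'$ is uniform on the last block. Since $B_1+D'/\sqrt{\alpha/\beta}=N-O/\sqrt\beta$, the vector $z=\mathbf O+G_0x_0/\sqrt n$ satisfies
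\begin{equation}\label{eq:z}
\|z-\sqrt\beta\,\mathbf N\|\le y^2\sqrt n\quad\text{w.h.p.},
\end{equation}
where $\mathbf N$ now consists of independent copies of $N$.

\emph{Probability of a favorable noise.} Let $\psi(t)=-\log\mP(t+yZ\in I_{-y})$. The set $A=\{w:z+yw\in I_{-y}^m\}$ has Gaussian measure $\exp(-\sum_i\psi(z_i))$.

For small $y$, the point $\sqrt\beta N$ lies at signed distance at least $\Delta/2-3y$ inside each finite endpoint of $I_{-y}$. Given $N$, the probability that $\sqrt\beta N+yZ$ lies in $I_{-y}$ is therefore at least $\max\{c,\,1-2\Phi(3-\Delta/(2y))\}$. Hence $\psi(\sqrt\beta N)\le Ce^{-\Delta/y}$, and Lemma \ref{lem:gap} gives
\[
\mE\psi(\sqrt\beta N)\le C\sum_{j\ge0}e^{-j}\Lambda((j+1)y)\le Cy^2\log(1/y).
\]
The function $\psi$ is nonnegative and equals $t^2/(2y^2)$ minus a log-Laplace transform, so $\psi''\le y^{-2}$. This implies $\psi'^2\le2\psi/y^2$ and then $\psi(t')\le2\psi(t)+(t'-t)^2/y^2$. With (\ref{eq:z}) and the law of large numbers, we obtain
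\[
\gamma(A)\ge e^{-sn}\quad\text{w.h.p.},\qquad s=Cy^2\log(1/y).
\]

\emph{Typical instances.} Run $K=\lceil e^{2sn}\rceil$ trials with the same $\tilde G$ and otherwise independent coins. By Markov's inequality, w.h.p.\ at least half have $\gamma(A)\ge e^{-sn}$. Their signs $\omega$ and sets $A$ are jointly independent of $G^{\rm hid}$. By Lemma \ref{lem:luck} and (\ref{eq:split}), w.h.p.\ some trial satisfies
\[
\dist\big((G_0x_0+G_1\omega)/\sqrt n,\ I_{-y}^m\big)\le3ys\sqrt{n/S}\le Cy^{2.25}\log(1/y)\sqrt n\le y^{2.2}\sqrt n.
\]
By Lemma \ref{lem:repair} for $G_2$, some $\omega'$ completes this pair $(x_0,\omega)$ to a solution.

Thus, w.h.p.\ over $G$, the conditional probability that one of the $K$ pairs can be completed is at least $1/2$. The pairs have the same conditional law given $G$, so each can be completed with probability at least $1/(2K)$. A single trial therefore succeeds with conditional probability at least $2^{-y^{2.1}n}/(2K)$. Since $y=C_0\delta$, this proves the bound in (i). Each output can be checked in polynomial time, which gives the running time.
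\end{proof}

\section{Crossing the threshold -- a matching barrier}

To include Lipschitz algorithms, we recall Definitions 1.3 and 1.4 of \cite{HSS}. Let $p:[0,1]\to[0,1]$ be nondecreasing and absolutely continuous with $p(1)=1$, and let $q(t)=tp(t)$. Let $\cM(\alpha)$ be the set of laws of
\begin{equation}\label{eq:hss}
N=\int_0^1\sqrt{p'}\,b_t\,dt+\int_0^1\sqrt{q'}\,\sigma_t\,dB'_t,\qquad\text{subject to}\qquad \mE\Big[b_t^2+\frac{q'}{p}(\sigma_t-1)^2\Big]\le\frac{(\mE w_t)^2}{\alpha}.
\end{equation}
Here $B'$ and $W'$ are Brownian motions, the controls $b$, $\sigma\ge0$, and $w$ are progressively measurable, $\mE w_t^2=1$, and $\int_0^1w\,dW'\in\{\pm1\}$. By \cite[Theorems 1.5 and 1.13]{HSS}, the closure $\bar\cM(\alpha)$ in the quadratic Wasserstein distance is the set of limiting empirical laws of $Gx/\sqrt n$ attainable by dimension-free Lipschitz algorithms with output near $\{\pm1\}^n$.

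\begin{theorem}\label{thm:hard}
There are $c_0,\delta_0>0$, depending only on $I$, such that the following holds for $0<\delta<\delta_0$, $\alpha=\alpha_a+\delta$, and $s=c_0\delta^2/\log(1/\delta)$.

(i) If $m/n\to\alpha$, then for all large $n$ the output $x$ of every algorithm with at most $\delta^3n$ products satisfies
\[
\mP\big(\xi(x)\le s\sqrt n\big)\le e^{-sn}.
\]

(ii) Every $\mu\in\bar\cM(\alpha)$ satisfies $\int\dist(z,I)^2\,d\mu(z)\ge s^2$.
\end{theorem}

Conditioning on an event of probability $e^{-sn}$ can move a typical constraint by order $\sqrt s$ in $L^2$. This fact alone is too weak, since Theorem \ref{thm:alg}(ii) shows that an arbitrary error of that size is worth almost $s^{1/4}$ in density. The proof also uses the times at which the error becomes known.

\subsection{Stability of the threshold}

\begin{lemma}\label{lem:stab}
Let $\alpha\le\alpha_a+1$, let $s>0$ be small, and let $B$ be a Brownian motion in an arbitrary filtration $(\cB_t)$. Let $r$ be nondecreasing and absolutely continuous on $[0,1]$, with $r(0)=0$ and $\int_0^1r'^2\le s$. Suppose that $B_1+(D_1+D_2)/\sqrt\alpha\in I$ a.s., that $D_1$ is $(\eta+s)$-admissible, and that
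\[
|D_2|_\eta\le r(\eta)+s\ \text{ for all }\eta,\qquad \|D_2\|\le r(1)+s.
\]
Then $\alpha\le\alpha_a+C\sqrt{s\log(1/s)}$.
\end{lemma}

\begin{proof}
We supply $D_2$ with a small fraction of the weights. This requires a change of the Brownian clock, which produces a Gaussian error of variance $O(s)$.

\emph{Projection.} Replace $D_1,D_2$ by their conditional expectations given $(B_t)_{t\le1-s}$, and pass to the natural filtration. The increments of $B$ after time $t$ are independent of $\cB_t$, so this projection maps variables known at time $t$ to variables known at time $t$. Hence no $\|D_i\|$ or $|D_i|_\eta$ increases, and now $|D_i|_\eta=0$ for $\eta\le s$. By convexity of $I$,
\[
N:=B_{1-s}+(D_1+D_2)/\sqrt\alpha\in I.
\]
Replace $r(\eta)$ by $r(\eta)+\min(\eta,s)$. Then $\int r'^2\le4s$ and $r'\ge1$ on $(0,s)$. Moreover, $D_1$ is $(\eta+r(\eta))$-admissible, $|D_2|_\eta\le r(\eta)$, and $\|D_2\|\le r(1)$.

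\emph{Change of clock.} Put $\varepsilon=5r(1)\le10\sqrt s$ and $\rho(\eta)=(1-\varepsilon)\eta+5r(\eta)$. This is an increasing bijection of $[0,1]$. Define a Brownian motion $\hat B$ by
\[
\hat B_{1-\rho(\eta)}=\int_0^{1-\eta}\sqrt{\rho'(1-t)}\,dB_t.
\]
Its natural filtration at time $1-\rho(\eta)$ is that of $B$ at time $1-\eta$. A correction that is $\rho$-admissible for $B$ is therefore admissible for $\hat B$. All norms $|\cdot|_\eta$ below refer to $B$.

The variable $F=\hat B_1-(1-\varepsilon)B_{1-s}$ is a Wiener integral, whose integrand at time $1-\eta$ is $f=\sqrt{\rho'(\eta)}-(1-\varepsilon){\bf 1}_{\eta>s}$. For $\eta<s$ we have $f^2\le6r'\le6r'^2$. For $\eta>s$ we have $0\le f\le\min(3r',\sqrt{5r'})+\varepsilon$, and also $r(\eta)\ge s$. Consequently
\[
\|F\|^2\le300s,\qquad |F|_\eta^2\le10r(\eta)+2\varepsilon^2{\bf 1}_{\eta>s}\le Cr(\eta).
\]
Apply Lemma \ref{lem:clip} with $w=300s$ and $K=2\sqrt{\log(1/s)}$. It gives a centered $\bar F$ with
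\[
|\bar F|\le C\sqrt{s\log(1/s)},\qquad \sqrt\alpha\,|\bar F-F|_\eta\le Cs^{3/2}r(\eta)\le r(\eta).
\]

\emph{Mixing.} Let $D_3=(1-\varepsilon)D_2+\sqrt\alpha(\bar F-F)$. Then $|D_3|_\eta\le2r(\eta)$ and $\|D_3/\varepsilon\|\le2/5$. By Lemma \ref{lem:basic}(a), $D_3/\varepsilon$ is $(2\sqrt\pi\,r/\varepsilon)$-admissible. Since
\[
(1-\varepsilon)(\eta+r(\eta))+2\sqrt\pi\,r(\eta)\le\rho(\eta),
\]
Lemma \ref{lem:basic}(b) shows that $D=(1-\varepsilon)D_1+D_3$ is $\rho$-admissible. Finally,
\[
\hat B_1+D/\sqrt\alpha=(1-\varepsilon)N+\bar F\in I_y,\qquad y=\varepsilon|\kappa|+C\sqrt{s\log(1/s)}.
\]
Thus $\alpha\le\alpha_a(I_y)$, and Lemma \ref{lem:lip} completes the proof.
\end{proof}

\subsection{Conditioning on success}

\begin{proof}[Proof of Theorem \ref{thm:hard}(i)]
The constants $C$ in this proof do not depend on $c_0$, and $\delta_0$ is chosen after $c_0$. Suppose the bound fails for a large $n$, and put $\alpha_n=m/n$. Fixing its coins, we may take the algorithm to be deterministic. By orthonormalizing and adding queries, we may put it in the form of Lemma \ref{lem:innov}, with $T\le\delta^3n+1$ rounds and with $x$ in the span of $v_1,\dots,v_T$.

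\emph{Step 1: fixing the coefficients.} For a unit vector $a\in\mR^T$, (\ref{eq:innov}) gives
\begin{equation}\label{eq:expand}
G\sum_ka_kv_k=\sum_ka_kg_k+\sqrt n\sum_j\hat e_ju_j,\qquad \hat e_j=\frac1{\sqrt n}\sum_{k>j}a_k\big(\ip{h_j}{v_k}-\ip{g_k}{u_j}\big).
\end{equation}
Except with probability $e^{-n}$, the matrices $GP_T$ and $[g_1,\dots,g_T]$ have norm at most $C\sqrt n$. In that case the first identity gives $\|\hat e\|\le C$.

Take an $s$-net of the unit sphere of $\mR^T$ whose points have no zero coordinate, and cover the ball of radius $C$ by balls of radius $s$. For small $\delta$, there are at most $(C/s)^{2T}\le e^{sn/2}$ pairs of a net point and a ball. Hence there are a deterministic $a$ and an event $A$, determined by the innovations, with $\mP(A)\ge e^{-2sn}$, on which the norm bounds hold, $\hat e$ lies in a fixed ball of radius $s$, and
\begin{equation}\label{eq:A}
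\xi(x)\le s\sqrt n,\qquad \Big\|x/\sqrt n-\sum_ka_kv_k\Big\|\le s.
\end{equation}
From now on all expectations are under $\mQ=\mP(\,\cdot\mid A)$. With $e=\mE\hat e$, we have $\mQ$-a.s.
\begin{equation}\label{eq:near}
\dist\Big(\sum_ka_kg_k+\sqrt n\sum_je_ju_j,\ I^m\Big)\le Cs\sqrt n.
\end{equation}

\emph{Step 2: the drift.} Realize $(g_k,h_k)$ as the increment over $[k-1,k]$ of a $\mP$-Brownian motion $(g(\tau),h(\tau))$ in $\mR^{m+n}$, with natural filtration $(\cG_\tau)_{0\le\tau\le T}$. The queries $v_k,u_k$ are $\cG_{k-1}$-measurable. F\"ollmer's entropy formula \cite{Follmer,Lehec} provides adapted drifts $\theta,\vartheta$ and a $\mQ$-Brownian motion $(\tilde g,\tilde h)$ in this filtration with
\[
dg=d\tilde g+\theta\,d\tau,\qquad dh=d\tilde h+\vartheta\,d\tau,\qquad \mE\int_0^T\big(\|\theta\|^2+\|\vartheta\|^2\big)d\tau=2\log\frac1{\mP(A)}\le4sn.
\]
Write $a(\tau)=a_k$ on $[k-1,k)$ and $\eta(\tau)=\int_\tau^Ta^2$. This is a decreasing bijection from $[0,T]$ to $[0,1]$. Put $\lambda(\tau)^2=\mE\|\theta_\tau\|^2/n$ and $\mu_j=\mE\int_{j-1}^j\|\vartheta\|^2d\tau/n$, and define
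\[
r_1(\eta(\tau))=\int_\tau^T|a|\lambda,\qquad r_2(\eta)=\int_0^\eta\Big(\sum_{j:\,\eta(j)\ge z}\frac{\mu_j}{\eta(j)}\Big)^{1/2}dz.
\]
Then $\int r_1'^2=\int\lambda^2\le4s$ and $\int r_2'^2\le\sum\mu_j\le4s$. Minkowski's integral inequality gives
\begin{equation}\label{eq:r2}
r_2(\eta)^2\ge\sum_{j:\,\eta(j)\le\eta}\mu_j\,\eta(j).
\end{equation}

Let $\tilde h_j=\tilde h(j)-\tilde h(j-1)$ and $f_j=\mE\ip{\tilde h_j}{x}/n$. Brownian increments are orthogonal to earlier variables. Taking expectations in the formula for $\hat e_j$ therefore gives $e_j=f_j+e_j^{(1)}+e_j^{(2)}-e_j^{(3)}$, where
\[
e^{(1)}_j=\frac{\mE\ip{\tilde h_j}{\sum_ka_kv_k-x/\sqrt n}}{\sqrt n},\quad
e^{(2)}_j=\frac{\mE\ip{\int_{j-1}^j\vartheta}{\sum_{k>j}a_kv_k}}{\sqrt n},\quad
e^{(3)}_j=\frac{\mE\ip{u_j}{\int_j^Ta\theta}}{\sqrt n}.
\]
The $\tilde h_j/\sqrt n$ are orthonormal in $L^2(\mQ;\mR^n)$, so Bessel's inequality and (\ref{eq:A}) give $\|e^{(1)}\|\le s$. Cauchy--Schwarz gives $(e^{(2)}_j)^2\le\mu_j\eta(j)$. Minkowski's inequality and the orthonormality of the $u_j$ give $\sum_{j\ge\tau}(e^{(3)}_j)^2\le r_1(\eta(\tau))^2$. With (\ref{eq:r2}), for every $\tau\in[0,T]$,
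\begin{equation}\label{eq:tail}
\Big(\sum_{j\ge\tau}(e_j-f_j)^2\Big)^{1/2}\le s+r_1(\eta(\tau))+r_2(\eta(\tau)).
\end{equation}

\emph{Step 3: one weight.} Choose an independent uniform index $i\le n$, known at time $0$. Apply (\ref{eq:tc}) to $X=x_i$ and the $i$th coordinate of $\tilde h$. Here $f_j=\int_{j-1}^j\varphi$, so $f_j^2\le\int_{j-1}^j\varphi^2$. At a time $\tau\in[k-1,k)$ the vector $\sum_{j\le k}a_jv_j$ is known. By (\ref{eq:A}), the expected conditional variance of $X$ at that time is at most $(\sqrt{\eta(k)}+s)^2\le\eta(\tau)+3s$. We obtain a scheme of length at least $\|f\|^2$ with
\begin{equation}\label{eq:col}
\Gamma\Big(\sum_{j>k}f_j^2\Big)\le\eta(\tau)+3s\qquad\text{for }\tau\in[k-1,k).
\end{equation}

\emph{Step 4: one constraint.} Now choose an independent uniform index $i\le m$. The process $B_{1-\eta(\tau)}=\int_0^\tau a\,d\tilde g_i$ is a Brownian motion in the filtration $\cB_{1-\eta(\tau)}=\cG_\tau\vee\sigma(i)$. The variables $U_j=\sqrt m\,(u_j)_i$ are orthonormal, and $U_j$ is known at $\tau=j-1$. Project the $i$th coordinate of the vector in (\ref{eq:near}) onto $I$. The result is $B_1+(D_1+D_2)/\sqrt{\alpha_n}$, where
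\[
D_1=\sum_jf_jU_j,\qquad D_2=\sum_j(e_j-f_j)U_j+\sqrt{\alpha_n}\int_0^Ta\theta_i\,d\tau+R,\qquad \|R\|\le Cs.
\]
We have $\|D_1\|=\|f\|$, and $|D_1|_{\eta(\tau)}^2\le\sum_{j>k}f_j^2$ for $\tau\in[k-1,k)$. By (\ref{eq:col}), $D_1$ is $(\eta+3s)$-admissible. At time $\tau$ the $L^2$ norm of $\sqrt{\alpha_n}\,\theta_i$ is $\lambda(\tau)$. With $r=2r_1+r_2$, (\ref{eq:tail}) thus gives $|D_2|_\eta\le r(\eta)+Cs$ and $\|D_2\|\le r(1)+Cs$.

Lemma \ref{lem:stab}, with $Cs$ in place of $s$, now yields
\[
\delta/2\le\alpha_n-\alpha_a\le C\sqrt{s\log(1/s)}\le C\sqrt{3c_0}\,\delta.
\]
The last step holds once $\delta$ is so small that $s\ge\delta^3$. For small $c_0$ this is a contradiction.
\end{proof}

\subsection{Lipschitz algorithms}

At zero margin, the passage from (\ref{eq:hss}) to remaining variances is made in \cite[Section 6]{ZS1}. We include the calculation that we need.

\begin{proof}[Proof of Theorem \ref{thm:hard}(ii)]
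The integral in the statement is continuous in the quadratic Wasserstein distance, so it suffices to treat $N$ as in (\ref{eq:hss}). Define the Brownian motion $B_{q(t)}=\int_0^t\sqrt{q'}\,dB'$ and put $D_1=\sqrt\alpha(N-B_1)$. Let $\cB_u$ be the information available at the last $t$ with $q(t)=u$. Since $q(t)\le t$, it contains everything known at the original time $u$.

Fix $t_0$ and let $R_t=\int_{t_0}^t\sqrt{p'}\,b\,du+\int_{t_0}^t\sqrt{q'}(\sigma-1)\,dB'$. For $\varepsilon>0$, It\^o's formula and completion of a square give, for a.e.\ $t>t_0$,
\[
\frac{d}{dt}\,\frac{\mE R_t^2}{p+\varepsilon}=\frac{2\sqrt{p'}\,\mE[R_tb_t]+q'\,\mE(\sigma_t-1)^2}{p+\varepsilon}-\frac{p'\,\mE R_t^2}{(p+\varepsilon)^2}\le\mE b_t^2+\frac{q'\,\mE(\sigma_t-1)^2}{p+\varepsilon}\le\frac{(\mE w_t)^2}\alpha.
\]
Integrating and letting $\varepsilon\to0$ shows that $|D_1|^2_{1-t_0}\le\alpha\mE R_1^2\le\int_{t_0}^1(\mE w)^2$. Taking $t_0=0$ also gives $\|D_1\|^2\le\int_0^1(\mE w)^2$. The sign $X=\int_0^1w\,dW'$ has $\varphi=\mE w$ and expected conditional variance $1-t$ at time $t$. By (\ref{eq:tc}), $D_1$ is admissible.

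Suppose $\|\dist(N,I)\|<s$. Let $D_2=\sqrt\alpha(\bar N-N)$, where $\bar N$ is the projection of $N$ onto $I$. Then $\|D_2\|\le Cs$, and Lemma \ref{lem:stab} with $r=0$ gives $\delta\le C\sqrt{s\log(1/s)}$. This is again a contradiction for small $c_0$.
\end{proof}

\subsection{Algorithmic implications discussion}

Let $\mathcal E(\alpha)$ be the infimum of all $s>0$ for which some list of at most $e^{sn}$ algorithms w.h.p.\ has a solution among its outputs. The algorithms have a common budget of $o(n)$ products each and may share coins. The successful output may be selected with full knowledge of $G$. This model includes restarts and exhaustive search in a Hamming ball around an output. Let $\xi_a(\alpha)$ be the infimum of all $z$ for which a single algorithm with $o(n)$ products achieves $\xi(x)\le z\sqrt n$ w.h.p.

\begin{theorem}\label{thm:sum}
For the ABP with any $\kappa\in\mR$ and the SBP with any $\kappa>0$, both $\mathcal E$ and $\xi_a$ vanish exactly on $(0,\alpha_a]$. For small $\delta>0$,
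\[
\frac{c\,\delta^2}{\log(1/\delta)}\le\mathcal E(\alpha_a+\delta)\le C\delta^2\log(1/\delta),\qquad
\frac{c\,\delta^2}{\log(1/\delta)}\le\xi_a(\alpha_a+\delta)\le C\delta^2\sqrt{\log(1/\delta)}.
\]
Moreover, $\alpha_a<\alpha_c$. For the zero margin ABP, $\alpha_a=\alpha_{\rm reg}$.
\end{theorem}

\begin{proof}
The upper bounds follow from Theorem \ref{thm:alg}. The lower bounds follow from Theorem \ref{thm:hard}(i), with a union bound over the list. Both functions are nondecreasing, because an algorithm can append Gaussian rows generated from its coins. Letting $\delta\to0$ identifies their zero sets. Theorem \ref{thm:alg}(i) shows that solutions exist w.h.p.\ slightly above $\alpha_a$, so $\alpha_a<\alpha_c$.

At zero margin we use \cite[Theorems 1 and 2]{ZS2}. Below $\alpha_{\rm reg}$, $o(n)$ products suffice to find a solution w.h.p. Above $\alpha_{\rm reg}$, they w.h.p.\ leave the average of $\min\{1,(Gx/\sqrt n)_{i,-}\}$ above a positive constant that depends only on the density. This average is at most $\xi(x)/\sqrt m$. Hence $\xi_a$ vanishes below $\alpha_{\rm reg}$ and is positive above it.
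\end{proof}

On an interval of densities just above $\alpha_a$, solutions thus exist while both matrix--vector and Lipschitz algorithms miss them. For these two classes, this answers the question of \cite{Stojnic} on the existence of a gap, at every margin. The source of the gap is Lemma \ref{lem:basic}(c). A sign with little remaining variance can correlate only weakly with fresh Gaussian information, so an algorithm has to keep almost all constraints away from their boundaries. Restarts can use the room left behind.

The lower bounds concern the stated classes and do not exclude faster algorithms of other kinds. The two bounds on $\mathcal E$ differ by a factor of order $\log^2(1/\delta)$. We have not evaluated $C$ or $\delta_0$, so we make no running time claim at a specific density such as the fifth level estimate $0.7764$.

\section{Conclusion}

We studied Gaussian binary perceptrons just beyond the threshold $\alpha_a$ of matrix--vector algorithms. At density $\alpha_a+\delta$, a typical instance can be solved exactly in time $\exp(\delta^{2+o(1)}n)$, where $n\to\infty$ before $\delta\to0$. The power $2$ is optimal among lists of algorithms with $o(n)$ products each, and the same power governs the constraint violation left by a single run. In particular, $\alpha_a$ is strictly below the capacity at every margin.

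It remains to find the correct logarithmic factor and to determine $\mathcal E$ on the whole interval $(\alpha_a,\alpha_c)$. The proposal of \cite{Stojnic} associates unordered ${\bf c}$ sequences with one end of this interval and ordered ones with the other. It would be interesting to know whether fl RDT with a penalty on violations of the ordering describes the cost in between.

\end{document}
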